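\documentclass[12pt,abstract=true,parskip=half]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}
\setlist{noitemsep}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SumBiRel}{\mathbf{SumBiRel}}
\newcommand{\cp}{\blacktriangle}
\newcommand{\mg}{\blacktriangledown}
\newcommand{\crt}{\blacksquare}
\newcommand{\dl}{\blacklozenge}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\tv}[1]{\underline{#1}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Lang}{Lang}
\DeclareMathOperator{\tp}{tp}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
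\newtheorem*{remark}{Remark}

\title{Non-distributive Unions and Sums in Bicategories of Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patterson identified regular logic as the internal language of bicategories of relations, and coherent logic with sum types as that of the distributive ones. We extend the correspondence to every small bicategory of relations that has finite unions and finite coproducts of maps covered by their inclusions. No distributive law is assumed. The internal language is \emph{hull logic}, in which disjunction binds its variables. We also strengthen the conclusion: every such bicategory is equivalent to the bicategory of \emph{all} finitely generated relations between a family of finitely presented algebras in a many-sorted quasivariety. Unions become generated subalgebras and sums become coproducts. Hence hull logic is complete for quasivarieties; we show that it is incomplete for varieties. Both equivalences have infinitary versions, and a unary version that applies to every small bicategory of relations. Finally, entailment without axioms is NP-complete in the finitary relational fragment of the logic.
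\end{abstract}

\section{Introduction}

A relational ontology log presents knowledge by generators and inequalities in a bicategory of relations \cite{Pat17,CW87}. The link between this formalism and logic is Patterson's theorem that every small bicategory of relations $\B$ is the classifying category of its internal language:
\[ \Cl(\Lang(\B))\simeq\B. \]
The language is a theory in regular logic. A companion theorem adds disjunction and sum types, on the assumption that $\B$ is distributive.

That assumption excludes many relations of interest. For linear relations, which model linear systems, the least upper bound of two relations is their span. For convex relations it is the convex hull, and for relations between groups it is a generated subgroup. None of these operations obeys the rules of coherent logic. Patterson defined \emph{union bicategories of relations} as a common setting for linear and ordinary relations, but gave no logic for their unions and sums.

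We supply such a logic, for a still larger class of bicategories. We ask only that hom-posets have finite joins and that maps have finite coproducts covered by their inclusions. Our main theorem says that for every small $\B$ of this kind,
\[
\Cl(\Lang(\B))\ \simeq\ \B\ \simeq\
\left\{\begin{array}{c}\text{a family of finitely presented algebras and}\\ \text{all finitely generated relations between them}\end{array}\right\}.
\]
The algebras lie in a many-sorted quasivariety that depends on $\B$. The first equivalence removes distributivity from Patterson's theorem. Its proof is short once the inference rules have been found. The second equivalence is the principal result. It gives the logic a concrete semantics, shows that no rule is missing, and determines the definable relations exactly. We prove both equivalences for unions and sums of any bounded arity. At arity one there is no hypothesis beyond smallness, and we obtain Patterson's theorem on regular logic together with a representation by cyclic relations.

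\paragraph{How to read this paper} We assume the definition of a bicategory of relations and the rules of regular logic, both available in \cite{Pat17}. The main text contains the definitions and statements, with longer proofs in the Appendices. The central construction is Appendix~\ref{app:alg}. On a first reading, all unions and sums may be taken to be finite.

\paragraph{Organization of paper} Section~\ref{sec:rel} describes relations between algebras, and Section~\ref{sec:abs} abstracts from them. Section~\ref{sec:logic} introduces the logic, states the main theorem, and discusses earlier work. Section~\ref{sec:inst} draws consequences for instance data. Section~\ref{sec:inf} concerns the complexity of inference, and Section~\ref{sec:end} lists some open questions.

\section{The category of algebras and relations}\label{sec:rel}

Fix an infinite regular cardinal $\kappa$. A family is \emph{admissible} if it has fewer than $\kappa$ members; the empty family is allowed. The \emph{finitary case} is $\kappa=\omega$. We also allow a \emph{unary case}, in which $\kappa=\omega$ but only families with exactly one member are admissible. Index sets are taken to be cardinals.

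Algebras are many-sorted, their carriers may be empty, and their operations have fewer than $\kappa$ arguments. An \emph{implication} has a list of fewer than $\kappa$ variables, fewer than $\kappa$ equations as premises, and one equation as conclusion. A \emph{quasivariety} is the class of algebras satisfying a set of implications. It is closed under products and subalgebras. It has all colimits, and a colimit is generated by the images of its legs. A \emph{variety} is axiomatized by implications without premises, and is also closed under quotients.

\begin{definition}
The \emph{category of relations} $\Rel(\Q)$ of a quasivariety $\Q$ has the algebras of $\Q$ as objects and the subalgebras of $A\times B$ as morphisms $A\to B$. They are ordered by inclusion and composed as ordinary relations, sort by sort.
\end{definition}

With the direct product as tensor, $\Rel(\Q)$ is a bicategory of relations whose maps are the homomorphisms. The join of a family of relations is the subalgebra that they generate. A subalgebra is \emph{admissibly generated} if it has an admissible family of generators. This means finitely generated in the finitary case and cyclic in the unary case.

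Joins in $\Rel(\Q)$ differ from disjunction in two ways, both visible in vector spaces. First, intersection does not distribute over them, as three lines in a plane show. Second, they do not commute with substitution. On a line $V$, the join $H(x,y)$ of the relations $x=0$ and $y=0$ is all of $V\times V$, so $H(z,z)$ always holds. If we substitute first and join afterwards, we obtain only $z=0$. A notation for joins must therefore record the variables in which the join is formed.

\section{Abstract categories of relations with sums}\label{sec:abs}

We compose from left to right, write $\le$ for 2-morphisms, and write $R^\dagger$ for the converse of $R$. The category of maps of $\B$ is $\Map(\B)$.

\begin{definition}
A bicategory of relations $\B$ \emph{has unions} if every admissible family in a hom-poset has a least upper bound $\bigcup_iR_i$. The empty union is written $\bot$. A \emph{sum} of an admissible family of objects is a coproduct $(\iota_i:X_i\to S)$ in $\Map(\B)$ that \emph{covers} $S$:
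\[ \bigcup_i\iota_i^\dagger\iota_i=1_S. \]
A \emph{bicategory of relations with sums} has unions and a sum for every admissible family of objects.
\end{definition}

These are the objects of $\SumBiRel$. A functor is \emph{structure-preserving} if it is monotone and strong symmetric monoidal and preserves diagonals, unions, and sums. Composition and tensor are not required to preserve unions. In the unary case, every bicategory of relations has sums. In every case, $\Rel(\Q)$ has sums.

We now compare the finitary case with the structures of \cite[\S\S6.4, 9.2]{Pat17}. A \emph{cotensor} on $\B$ is a second monotone symmetric monoidal structure $(\oplus,O)$, with codiagonals $\mg_X:X\oplus X\to X$ and $\crt_X:O\to X$ that are maps, such that every $R:X\to Y$ satisfies
\[ (R\oplus R)\mg_Y\le\mg_XR,\qquad \crt_Y\le\crt_XR. \]
Put $\cp=\mg^\dagger$ and $\dl=\crt^\dagger$. A \emph{union} bicategory of relations has a cotensor for which $(\cp,\mg)$ obeys the Frobenius equations. It is \emph{abelian} if also $\oplus=\otimes$. We call $\B$ \emph{distributive} if it has a cotensor for which the two displayed inequalities are equalities, so that $\oplus$ is the coproduct of $\B$.

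\begin{proposition}[Comparison]
In the finitary case, let $\B$ be a bicategory of relations.
\begin{enumerate}
\item $\B$ has a cotensor if and only if it has sums and the operation
\[ R\oplus S:=\iota_1^\dagger R\iota_1\cup\iota_2^\dagger S\iota_2 \]
satisfies $(R\oplus S)(R'\oplus S')\le RR'\oplus SS'$. Every cotensor is of this form.
\item $\B$ is distributive if and only if it has sums, composition preserves unions, and binary sums satisfy $\iota_i\iota_i^\dagger=1$ and $\iota_1\iota_2^\dagger=\bot$.
\item If $\B$ is distributive and $(\cp,\mg)$ obeys the Frobenius equations, then every hom-poset of $\B$ is a singleton.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:cot}. Thus union, abelian, and distributive bicategories of relations all have sums. Our class is strictly larger. For nontrivial groups $X,Y$, and with $\top$ denoting the greatest relation, the composite $(1_X\oplus\top_{Y,I})(\bot_{X,I}\oplus1_I)$ is the normal closure of $Y$ in the free product $X*Y$. But $\bot_{X,I}\oplus\top_{Y,I}$ is just $Y$. So relations between groups have no cotensor.

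\begin{remark}
As printed, the definition of ``distributive'' in \cite{Pat17} retains the Frobenius equations for the cotensor. By part 3, they must be dropped if sets and relations are to be an example. We take this to be the intended reading.
\end{remark}

\section{Categorical logic}\label{sec:logic}

\emph{Hull logic} extends typed regular logic with function symbols and product types. Its types are generated from the basic types $C$ by
\[ A::=C\ \mid\ 1\ \mid\ A\times A\ \mid\ \textstyle\sum_iA_i, \]
where the sum is over an admissible family. Each sum comes with function symbols $\iota_j:A_j\to\sum_iA_i$. For every admissible family of formulas in context $x:A\mid\varphi_i$, there is a predicate symbol on $A$,
\[ H=\textstyle\bigvee_ix.\varphi_i, \]
called a \emph{hull}, with \emph{branches} $\varphi_i$. A hull has no free variables. Substitution in an atom $H(t)$ acts on the term $t$ alone. Branches may themselves contain hulls. A hull in several variables abbreviates a hull on a product type.

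A formula $x:A,y:C\mid\varphi$ is \emph{functional} if both of the following are derivable:
\[ x\mid\top\vdash\exists y.\varphi,\qquad x,y,y'\mid\varphi\wedge\varphi[y'/y]\vdash y=y'. \]
The rules of hull logic are those of regular logic with product types, together with the following four. In the first two, $H=\bigvee_ix.\varphi_i$.
\begin{itemize}
\item \emph{Introduction}: $x:A\mid\varphi_j\vdash H(x)$.
\item \emph{Elimination}: from $x:A\mid\varphi_i\vdash\chi$ for all $i$, infer $x:A\mid H(x)\vdash\chi$. No other variables or hypotheses may be present.
\item \emph{Cover}: $z:\sum_iA_i\mid\top\vdash\big(\bigvee_iz.\,\exists x.\,\iota_ix=z\big)(z)$.
\item \emph{Copair}: if every $x:A_i,y:C\mid\varphi_i$ is functional, infer
\[ G(z,y)\wedge G(z,y')\vdash y=y',\qquad\text{where } G=\textstyle\bigvee_i(z,y).\,\exists x.(\iota_ix=z\wedge\varphi_i). \]
\end{itemize}

A \emph{hull theory} $\T$ is a set of sequents. It can be interpreted in any bicategory of relations with sums: sum types denote sums and hulls denote unions. Its \emph{classifying category} $\Cl(\T)$ has the types as objects, and as morphisms $A\to B$ the formulas $x:A,y:B\mid\varphi$ modulo provable equivalence. The \emph{internal language} $\Lang(\B)$ has symbols for the objects and morphisms of $\B$, and its axioms are the sequents true in $\B$. Appendix~\ref{app:logic} gives the details.

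\begin{theorem}[Main theorem]
Let $\B$ be a small bicategory of relations with sums.
\begin{enumerate}[label=(\alph*)]
\item With respect to hull logic, $\Cl(\Lang(\B))\simeq\B$ in $\SumBiRel$.
\item There are a many-sorted quasivariety $\Q$, whose operations have admissible arities, and a structure-preserving functor $J:\B\to\Rel(\Q)$ such that:
\begin{itemize}
\item $J$ is an order isomorphism from $\B(X,Y)$ onto the poset of admissibly generated subalgebras of $JX\times JY$;
\item every homomorphism $JX\to JY$ is the image of a unique map $X\to Y$;
\item every $JX$ is presented in $\Q$ by one generator and one equation.
\end{itemize}
\end{enumerate}
Part (b) also holds if $\B$ only has unions. Then $J$ preserves the admissible sums that exist.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:logic} and part (b) in Appendix~\ref{app:alg}.

In the unary case, a hull is equivalent to its only branch and a sum is isomorphic to its only summand. Part (a) is then Patterson's theorem for regular logic with product types. In the finitary case, each inequality in the comparison proposition is a scheme of sequents, and so are the Frobenius equations. Adding the appropriate schemes gives internal languages for bicategories with a cotensor, for union bicategories, and for distributive bicategories. In the last case hulls obey the rules of ordinary disjunction, because substitution and conjunction with a fixed formula are both instances of composition. This is Patterson's theorem for coherent logic, with case terms replaced by their graphs.

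\paragraph{Bibliographic remarks} The regular correspondence has been developed in terms of conjunctive queries \cite{BSS18}, graphical regular logic \cite{FS18}, elementary existential doctrines \cite{BSSS21}, and double categories \cite{Nas25}. Disjunction is treated by tape diagrams \cite{BDS22}, and classical first-order logic in \cite{BDHS24}. Composition preserves unions in both of those calculi. Elimination without side hypotheses is the familiar rule for disjunction in quantum logic; see \cite{Dum91}. Our proof of (a) follows the plan of \cite{Pat17}.

The closest antecedent of (b) is Barr's full regular embedding of a small regular category into presheaves \cite{Bar71}; see also Makkai \cite{Mak80}. Snowden \cite{Sno24} constructs such a representation with a description of the subobjects, for regular categories with finite subobject lattices. Presheaves have distributive subobject lattices, so these embeddings cannot preserve non-distributive unions. Jacqmin \cite{Jac17} embeds regular Mal'tsev categories using essentially algebraic theories.

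Two older ideas enter our construction. One is to adjoin an operation for each inequality that should be witnessed by generation, as Birkhoff and Frink do for a single lattice \cite{BF48}. The other is to take as operations the homomorphisms out of products of models, as in the Galois connection between polymorphisms and relations \cite{Gei68}. For infinite structures, Bodirsky, Hils, and Martin \cite{BHM12} use saturated models and infinitary polymorphisms to single out the regularly definable relations among the first-order definable ones. We instead build the models and operations together, so that the regular formulas true of each tuple follow from a single one. This is what makes every admissibly generated subalgebra definable, with no bound on the size of $\B$. We have not found either part of the main theorem in this generality in the literature.

\section{Instance data}\label{sec:inst}

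Instance data for $\B$ is a structure-preserving functor out of $\B$. The main theorem provides one set of instance data from which all of $\B$ can be read off.

\begin{corollary}[Completeness]
A sequent is a theorem of a hull theory $\T$ if and only if it holds in every model of $\T$ in every $\Rel(\Q)$. Moreover, $\T$ has one such model in which only the theorems hold and the definable relations are exactly the admissibly generated subalgebras.
\end{corollary}
\begin{proof}
Appendix~\ref{app:logic} proves soundness and gives a model of $\T$ in $\Cl(\T)$ in which each formula denotes its own class. Compose this model with $J$.
\end{proof}

\begin{corollary}
Every small bicategory of relations whose hom-posets are complete lattices is equivalent to a full sub-bicategory of $\Rel(\Q)$, for some possibly infinitary quasivariety $\Q$.
\end{corollary}
\begin{proof}
Take $\kappa$ greater than the number of morphisms. Then $JX\times JY$ has fewer than $\kappa$ cyclic subalgebras, so each of its subalgebras is admissibly generated.
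\end{proof}

One might hope to use only equations in defining $\Q$. This is impossible.

\begin{proposition}
In the finitary case, there is a small bicategory of relations with sums that has no faithful structure-preserving functor to $\Rel(\mathcal V)$ for any variety $\mathcal V$. Hence hull logic is incomplete for varieties.
\end{proposition}
\begin{proof}
Consider the quasivariety of torsion-free abelian groups with a distinguished element. Let $\B$ consist of its finitely generated members, up to isomorphism, and all relations between them. Put $X=(\mathbb Z,2)$. A member that receives a homomorphism from the terminal algebra $I$ has distinguished element $0$, so it receives only the zero homomorphism from $X$. Thus $I$ is the sum of $X$ and $I$. The relation
\[ E=1_X\cup\bot_{X,I}\bot_{I,X} \]
is generated by the diagonal and $2\mathbb Z\times2\mathbb Z$. It is congruence modulo $2$.

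Let $F:\B\to\Rel(\mathcal V)$ preserve the structure, and let $D$ be the least subalgebra of $FX$. It is nonempty in every sort, because $\bot_{I,X}\bot_{X,I}=1_I$. The relation $FE$ is a congruence containing $D\times D$. So the image of $D$ in $FX/FE\in\mathcal V$ is a terminal algebra, and we have a cocone $FX\to FX/FE\leftarrow FI$. It factors through the sum $FI$. Therefore $FE=F\top_{X,X}$, although $E\ne\top_{X,X}$.

A model of $\Lang(\B)$ gives such a functor, since the preservation conditions, apart from the universal property of sums, are among its axioms. That property is preserved because the axioms also identify each sum type with the corresponding basic type. So $\top\vdash E(x,y)$ holds in all models in varieties but is not a theorem.
\end{proof}

\section{Inference}\label{sec:inf}

Without axioms, entailment in relational regular logic is NP-complete \cite{CM77}. Ordinary disjunction raises the complexity to $\Pi_2^p$-complete \cite{SY80}. Hulls do not raise it.

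A formula of finitary hull logic is \emph{relational} if it contains no function symbols and all its variables have basic types. Hulls in several variables are permitted, nested to any depth. They are written out in full when measuring length.

\begin{theorem}[Complexity]
Deciding whether a sequent between relational formulas is derivable in finitary hull logic, from no axioms, is NP-complete.
\end{theorem}

The proof, in Appendix~\ref{app:np}, associates a canonical structure to each formula, as Chandra and Merlin do for regular formulas. A hull contributes the direct product of the structures of its branches.

\section{Conclusion and outlook}\label{sec:end}

The correspondence between logic and bicategories of relations does not depend on distributivity. Without it, disjunction means generation, and the four rules of hull logic are complete for that meaning.

Several questions remain. When $\B$ has a cotensor, we do not know whether $\Q$ can be chosen so that all of $\Rel(\Q)$ has one. Our signature of operations is infinite even when $\B$ is finitely presented, and it would be useful to know when a finite one suffices. We have also left open the decidability of entailment without axioms in the presence of sum types.

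\appendix

\section{Cotensors and sums}\label{app:cot}

Throughout the Appendices we use the following known facts \cite{CW87,Pat17,BSSS21}. Let $\B$ be a bicategory of relations, and call the elements of $P(X):=\B(X,I)$ \emph{predicates} on $X$.
\begin{enumerate}[label=(F\arabic*)]
\item A morphism $f$ is a map if and only if it is total, $1\le ff^\dagger$, and single-valued, $f^\dagger f\le1$. Maps with $f\le g$ are equal. The tensor is the product in $\Map(\B)$.
\item Regular logic with product types has a sound interpretation in $\B$, with terms denoting maps and formulas denoting predicates. There are order isomorphisms $\B(X,Y)\cong P(X\otimes Y)$. Under them, a map $f$ becomes $f(x)=y$, and composition, tensor, converse, and the structural morphisms are given by the same regular formulas as for sets.
\item For a regular theory with function symbols and product types, those formulas make the types, and the provable equivalence classes of formulas in two variables, into a bicategory of relations.
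\end{enumerate}

Two consequences will be useful. For maps $f,g$, the operation $R\mapsto f^\dagger Rg$ is left adjoint to $S\mapsto fSg^\dagger$, so it preserves unions. Also, a family of maps $\iota_i$ covers if and only if the union of its images $\exists x.\,\iota_ix=z$ is $\top$. Indeed, $R(z)\mapsto R(z)\wedge z=z'$ is an order embedding and a left adjoint, and it takes these images to $\iota_i^\dagger\iota_i$ and $\top$ to $1$.

\begin{proof}[Proof of the comparison proposition]
\emph{Part 1.} Suppose that $\B$ has a cotensor. A monotone functor preserves adjunctions, so $\iota_1:=1\oplus\crt$ and $\iota_2:=\crt\oplus1$ are maps, with converses $1\oplus\dl$ and $\dl\oplus1$. The morphism $\dl\crt$ is least, since $\dl\crt\le\dl\crt R\le R$. The morphism $\cp(R\oplus S)\mg$ lies above
\[ \cp(R\oplus\dl\crt)\mg=\cp\iota_1^\dagger R\iota_1\mg=R, \]
and similarly above $S$. If $R,S\le T$, it lies below $\cp(T\oplus T)\mg\le\cp\mg T\le T$. So it is $R\cup S$.

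By (F1), the lax inequalities for a map are equalities. The codiagonals are thus natural on $\Map(\B)$, which makes $\oplus$ the coproduct and $O$ the initial object there \cite{Fox76}. In particular $(\iota_1\oplus\iota_2)\mg=1$, and hence
\[ \iota_1^\dagger R\iota_1\cup\iota_2^\dagger S\iota_2=\cp(\iota_1\oplus\iota_2)^\dagger(R\oplus S)(\iota_1\oplus\iota_2)\mg=R\oplus S. \]
Taking identities for $R,S$ shows that binary coproducts cover. The empty one covers because $1_O=\dl_O\crt_O=\bot$. Iterating gives all finite sums. The required inequality holds because $\oplus$ is a functor.

Conversely, suppose that $\B$ has sums and satisfies the inequality. The reverse inequality follows from $1\le\iota_i\iota_i^\dagger$, and $1\oplus1=1$ by covering. So $\oplus$ is a monotone functor. It agrees on maps with the coproduct $+$, because
\[ f_1+f_2=\textstyle\bigcup_i\iota_i^\dagger\iota_i(f_1+f_2)=\bigcup_i\iota_i^\dagger f_i\iota_i. \]
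Let $\alpha$ be the associator of the coproduct. Both $\alpha^\dagger((R_1\oplus R_2)\oplus R_3)\alpha$ and $R_1\oplus(R_2\oplus R_3)$ expand to $\bigcup_i\iota_i^\dagger R_i\iota_i$ over the three inclusions. So $\alpha$ is natural on all of $\B$. The same expansion treats the braiding and, using $1_O=\bot$, the unitors. Finally, $\iota_i^\dagger=\iota_i^\dagger\iota_i\mg\le\mg$, so
\[ (R\oplus R)\mg=\iota_1^\dagger R\cup\iota_2^\dagger R\le\mg R,\qquad \crt_Y=1_O\crt_Y=\bot\le\crt_XR. \]

\emph{Part 2.} If $\B$ is distributive, then $(R\cup S)T=\cp(RT\oplus ST)\mg=RT\cup ST$ and $\bot T=\dl\crt T=\bot$. Taking converses treats composition on the other side. Since $O$ is initial in $\B$, we have $\crt\dl=1_O$ and so $\iota_i\iota_i^\dagger=1$. Also $\iota_1\iota_2^\dagger=\dl\oplus\crt=\bot$.

Conversely, under the stated conditions, multiplying out gives $(R\oplus S)(R'\oplus S')=RR'\oplus SS'$, so there is a cotensor. As $\mg=\iota_1^\dagger\cup\iota_2^\dagger$ and $\crt=\bot$, both lax inequalities are equalities.

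\emph{Part 3.} Precompose $\mg\cp=(1\oplus\cp)(\mg\oplus1)$ with $\iota_1$. The left side becomes $\cp$. The right side becomes $\iota_1$, because $\crt\cp=\crt\oplus\crt$. Hence $1=\cp\iota_2^\dagger=\iota_1\iota_2^\dagger=\bot$. By part 2, every morphism is $\bot$.
\end{proof}

\section{Hull logic and bicategories of relations with sums}\label{app:logic}

\begin{definition}
An \emph{interpretation} in a bicategory of relations with sums assigns objects to basic types, maps to function symbols, and predicates to relation symbols. The type $\sum_iA_i$ denotes a chosen sum of the $\sem{A_i}$, and the $\iota_i$ denote its inclusions. The hull $\bigvee_ix.\varphi_i$ denotes $\bigcup_i\sem{x:A\mid\varphi_i}$. The remaining syntax is interpreted by (F2). A \emph{model} of a theory is an interpretation satisfying its axioms.
\end{definition}

\begin{lemma}[Soundness]
Every theorem of a hull theory holds in each of its models.
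\end{lemma}
\begin{proof}
Substitution does not enter a hull, so each hull behaves as a relation symbol. The regular rules are therefore sound by (F2). Introduction and elimination state that a union is a least upper bound. The cover rule states that sums cover. For the copair rule, the $\varphi_i$ denote maps $f_i$ by (F1). Let $f$ be the map out of the sum with $\iota_if=f_i$. Then
\[ \sem G=\textstyle\bigcup_i\iota_i^\dagger f_i=\bigcup_i\iota_i^\dagger\iota_if\le f, \]
so $\sem G$ is single-valued.
\end{proof}

\begin{lemma}
For every hull theory $\T$, the category $\Cl(\T)$ is a small bicategory of relations with sums. It contains a model of $\T$ in which each formula denotes its own class.
\end{lemma}
\begin{proof}
Regard sum types as basic types and hulls as relation symbols. The theorems of $\T$ then form a deductively closed regular theory, and (F3) applies. There is only a set of formulas because arities are bounded. Hulls are unions by introduction and elimination, and the $\iota_i$ cover by the cover rule.

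Let $f_i:A_i\to C$ be maps, that is, classes of functional formulas. Put $G=\bigcup_i\iota_i^\dagger f_i$. It is single-valued by the copair rule. Its domain $\exists y.G(z,y)$ contains the image of every $\iota_i$, so it is total by elimination and cover. Thus $G$ is a map. Since $f_i\le\iota_i\iota_i^\dagger f_i\le\iota_iG$, we have $f_i=\iota_iG$ by (F1). Any map $f$ with $\iota_if=f_i$ satisfies $G\le f$, and so equals $G$. Hence $\sum_iA_i$ is a sum.

Interpret each symbol by itself, with the sum types as the chosen sums. The last assertion follows by induction on terms and formulas.
\end{proof}

\begin{definition}
Let $\B$ be small and have sums. The theory $\Lang(\B)$ has the objects of $\B$ as basic types, each denoting itself. It has a relation symbol on $(A,B)$ for every pair of types and every morphism $\sem A\to\sem B$. Its axioms are all sequents true under this interpretation.
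\end{definition}

\begin{proof}[Proof of the main theorem, part (a)]
Define $F:\Cl(\Lang(\B))\to\B$ by $FA=\sem A$ and $F[\varphi]=\sem\varphi$. By soundness and the choice of axioms, $\varphi\vdash\psi$ is a theorem exactly when $\sem\varphi\le\sem\psi$. So $F$ is well defined and is an order embedding on hom-posets. It is surjective on objects and on each hom-poset, by the choice of signature. By (F2) and (F3), it preserves the structure of a bicategory of relations. It is therefore an equivalence of such bicategories. Unions and sums are defined through order, composition, and adjoints, so $F$ and its inverse preserve them.
\end{proof}

\section{Algebras and bicategories of relations}\label{app:alg}

Let $\B$ be a small bicategory of relations with unions. By (F2), we may reason in regular logic with the objects of $\B$ as types and its predicates as relation symbols. In this appendix, tuples are finite and nonempty. If $\tv u=(u_1,\dots,u_k)$ and $\sigma:\{1,\dots,l\}\to\{1,\dots,k\}$, we write $\tv u\sigma=(u_{\sigma(1)},\dots,u_{\sigma(l)})$.

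\subsection{Populations}

\begin{definition}
A \emph{population} is a set of \emph{names}, each having an object of $\B$ as its type, together with a predicate $\tp(\tv u)\in P(X_1\otimes\dots\otimes X_k)$ for every tuple $\tv u$ of names of types $X_1,\dots,X_k$. We require, for all $\tv u$ and $\sigma$, that
\begin{equation}\label{eq:C}
\tp(\tv u\sigma)(\tv y)\dashv\vdash\exists\tv x.\big(\tp(\tv u)(\tv x)\wedge\tv y=\tv x\sigma\big).
\end{equation}
\end{definition}

One should think of $\tp(\tv u)$ as the strongest predicate true of $\tv u$.

The \emph{product} $\prod_iN_i$ of an admissible family of populations has as names of type $X$ the families $u=(u_i)$ of names $u_i\in N_i$ of type $X$. The empty product thus has one name of each type. Set
\[ \tp(\tv u):=\textstyle\bigcup_i\tp(\tv u_i). \]
Condition \eqref{eq:C} holds, because the operation on its right side is left adjoint to substitution and so preserves unions.

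\subsection{The free construction}

A \emph{sort} $s$ is a nonempty finite list of objects together with a predicate $R_s$ on their tensor. Give each sort a tuple $\tv g_s$ of new, distinct names of the listed types, called its \emph{generators}. We construct populations $N_s^\beta$, for $\beta\le\kappa$, simultaneously for all sorts.

The population $N_s^0$ consists of the generators. Its predicates are determined by $\tp(\tv g_s)=R_s$ and \eqref{eq:C}. At limit stages we take unions.

Suppose that the stages up to $\beta<\kappa$ have been built. An \emph{operation symbol} $t$ of \emph{rank} $\beta$ consists of the ordinal $\beta$ and the following data:
\begin{itemize}
\item an admissible family of input sorts $(s_i)$ and an output sort $s$;
\item a tuple $\tv a_t$ in $\prod_iN_{s_i}^\beta$ and a tuple $\tv c_t$ in $N_s^\beta$, of the same types, such that
\begin{equation}\label{eq:sym}
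\tp(\tv c_t)\le\tp(\tv a_t).
\end{equation}
\end{itemize}
The symbol is meant to send $\tv a_t$ to $\tv c_t$ and otherwise to act freely.

The names of $N_s^{\beta+1}$ are the generators $\tv g_s$ and the formal expressions $t[u]$, where $t$ has rank at most $\beta$ and output sort $s$, and $u\in\prod_iN_{s_i}^\beta$. The name $t[u]$ has the type of $u$, and $t$ is its \emph{head}. These sets of names increase with $\beta$. Every head occurring in $\tv c_t$ has smaller rank than $t$.

A finite set $F\subseteq N_s^{\beta+1}$ is \emph{closed} if it contains $\tv g_s$ and, for each head $t$ of a member of $F$, it contains the entries of $t[\tv a_t]$ and of $\tv c_t$. By induction on rank, every finite set lies in a least closed set. If the given set lies in $N_s^\alpha$, so does that closed set.

Treat the names in a closed set $F$ as variables. For each head $t$ of $F$, let $\tv u_t$ list without repetition the $u$ with $t[u]\in F$. Define the formula
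\[ \Phi_F:=R_s(\tv g_s)\wedge\bigwedge_{t\text{ a head of }F}\Big(\tp(\tv u_t)\big(t[\tv u_t]\big)\wedge t[\tv a_t]=\tv c_t\Big). \]
It uses only predicates defined by stage $\beta$. For a tuple $\tv v$ in $N_s^{\beta+1}$, choose a closed $F$ containing its entries and put
\begin{equation}\label{eq:tp}
\tp(\tv v)(\tv y):=\exists F.\,(\Phi_F\wedge\tv y=\tv v).
\end{equation}

Our inductive hypothesis is that the stages up to $\beta$ form a chain of populations, each extending the function $\tp$ of the earlier ones, and that \eqref{eq:tp} holds in them for every closed $F$ containing $\tv v$. This is clear at stage $0$. It passes to limits because closed sets are finite. The next lemma gives the successor step.

\begin{lemma}[Elimination]
If $F\subseteq F'$ are closed subsets of $N_s^{\beta+1}$, then
\[ \exists(F'\setminus F).\,\Phi_{F'}\dashv\vdash\Phi_F. \]
\end{lemma}
\begin{proof}
By \eqref{eq:C} in the product populations, $\Phi_{F'}\vdash\Phi_F$. We prove the converse by induction on the number of heads of $F'$ that are not heads of $F$.

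Suppose that there are none. Then every $t[\tv a_t]$ and $\tv c_t$ in $\Phi_{F'}$ lies in $F$. A variable $t[u]\in F'\setminus F$ therefore occurs only in the conjunct $\tp(\tv u_t)(t[\tv u_t])$. By \eqref{eq:C}, quantifying these variables gives the corresponding conjunct of $\Phi_F$.

Otherwise, let $t$ have maximal rank among the heads of $F'$ that are not heads of $F$. We claim that no name with head $t$ occurs in $\tv c_{t'}$ for any head $t'$ of $F'$. If one did, $t'$ would have greater rank than $t$ and so be a head of $F$. Then $\tv c_{t'}$ would lie in $F$, making $t$ a head of $F$.

Remove the names with head $t$ from $F'$. By the claim, the result $F''$ is closed and contains $F$, and the removed variables occur only in the conjunct of $t$. By \eqref{eq:C},
\[ \exists(F'\setminus F'').\,\Phi_{F'}\dashv\vdash\Phi_{F''}\wedge\tp(\tv a_t)(\tv c_t). \]
Let $F_0\subseteq F''$ be the least closed set containing $\tv c_t$. It lies in $N_s^\beta$, so the inductive hypothesis on stages applies to it. Together with \eqref{eq:sym}, this gives
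\[ \Phi_{F''}\vdash\Phi_{F_0}\vdash\tp(\tv c_t)(\tv c_t)\vdash\tp(\tv a_t)(\tv c_t). \]
Thus the extra conjunct is redundant. Now apply the induction on heads to $F\subseteq F''$.
\end{proof}

Any two closed sets lie in a third, so \eqref{eq:tp} does not depend on $F$. It agrees with the earlier stages, and it satisfies \eqref{eq:C} because one $F$ serves for both $\tv v$ and $\tv v\sigma$. This completes the recursion.

Put $N_s:=N_s^\kappa$. Since $\kappa$ is regular, every admissible family of tuples appears at some stage below $\kappa$. In particular, $t[u]$ is defined for all $u\in\prod_iN_{s_i}$. For a regular formula $\varphi$, write $\models\varphi(\tv u)$ when $\tp(\tv u)\le\sem\varphi$.

\begin{lemma}
The populations $N_s$ have the following properties.
\begin{enumerate}[label=(N\arabic*)]
\item $\tp(\tv g_s)=R_s$.
\item $\tp(t[\tv u])\le\bigcup_i\tp(\tv u_i)$.
\item If $\tv a$ is a tuple in an admissible product $\prod_iN_{s_i}$, and $\tv c$ is a tuple in $N_s$ with $\tp(\tv c)\le\tp(\tv a)$, then $\models t[\tv a]=\tv c$ for some symbol $t$.
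\item Let $g_X$ be the generator of the sort $(X,\top)$. There are unary symbols $p,q$ from this sort to itself such that $\models p[g_X]=q[g_X]$ and, for every name $z$ of this sort, the predicate $\rho=\tp(g_X,z)$ satisfies
\[ \tp(g_X,p[z],q[z])(x,y,y')\dashv\vdash\rho(x,y)\wedge\rho(x,y'). \]
\end{enumerate}
\end{lemma}
\begin{proof}
Property (N1) holds at stage $0$. Property (N2) follows from the first half of the conjunct of $t$ in $\Phi_F$. For (N3), the given data form a symbol at any stage containing them, and we use the second half of its conjunct.

For (N4), let $p$ and $q$ be the unary symbols of ranks $0$ and $1$ with $\tv a=\tv c=(g)$, where $g=g_X$. The set $F=\{g,p[g],p[z],q[g],q[z]\}$ is closed. If $z\ne g$, then $\Phi_F$ is
\[ \rho(p[g],p[z])\wedge p[g]=g\wedge\rho(q[g],q[z])\wedge q[g]=g, \]
and \eqref{eq:tp} gives the formula. If $z=g$, then $\rho$ is equality and $\Phi_F$ is $p[g]=g\wedge q[g]=g$. This gives both the formula and $\models p[g]=q[g]$.
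\end{proof}

\subsection{The representation}

By \eqref{eq:C}, the relation $\models$ is unaffected by permuting or identifying variables, or by adding unused ones. It therefore also makes sense for sentences. It is closed under entailment in $\B$, and it treats $\top$ and $\wedge$ in the usual way. The same is true of the existential quantifier.

\begin{lemma}[Witnesses]
For $\tv c$ in $N_s$, we have $\models\exists y.R(\tv c,y)$ if and only if $\models R(\tv c,v)$ for some $v\in N_s$.
\end{lemma}
\begin{proof}
The ``if'' direction is closure under entailment. For the other, let $(\tv a,b)$ be the generators of the sort given by $R$. By (N1) and \eqref{eq:C}, $\tp(\tv a)=\exists y.R\ge\tp(\tv c)$. By (N3) there is a unary $t$ with $\models t[\tv a]=\tv c$. By (N2), $\models R(t[\tv a],t[b])$. Take $v=t[b]$.
\end{proof}

Say that $u\approx v$ if $\models u=v$. By closure under entailment, this is an equivalence relation that respects all predicates. Thus $N_s/{\approx}$ is an ordinary set-based structure. By the witness lemma and induction on formulas, a regular formula is true in it at $\tv u$ exactly when $\models\varphi(\tv u)$. Here maps are represented by their graphs.

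\begin{definition}
For an object $X$, the algebra $JX$ has, in sort $s$, the names of type $X$ in $N_s$ modulo $\approx$. Each symbol $t$ acts by $(u_i)\mapsto t[(u_i)]$. For a predicate or morphism $R$, let $JR$ consist of the tuples satisfying $R$, in every sort.
\end{definition}

By (N2), if every $\tv u_i$ satisfies $R$, so does $t[\tv u]$. Applied to equality, this shows that the operations are well defined. In general it shows that $JR$ is a subalgebra.

Since regular formulas have their usual meaning in each sort, (F2) shows that $J$ is a monotone functor preserving converses. It therefore sends maps to homomorphisms. The canonical homomorphisms $J(X\otimes Y)\to JX\times JY$ and $JI\to1$ are bijective, because their bijectivity is expressed by regular sequents that hold in $\B$. Under these identifications, (F2) shows that $J$ preserves tensors, braidings, and diagonals.

\begin{lemma}[Generation]
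An admissible family $(a_i)$ of elements of $JX$, of any sorts, generates the subalgebra $J\big(\bigcup_i\tp(a_i)\big)$.
\end{lemma}
\begin{proof}
This subalgebra contains each $a_i$. By (N3), each of its elements is the value of an operation at $(a_i)$.
\end{proof}

For $R\in P(X)$, let $g_R$ be the generator of the sort $(X,R)$. By (N1) and the lemma, $g_R$ generates $JR$. We draw four conclusions.
\begin{itemize}
\item \emph{Order}: If $JR\subseteq JR'$, then $g_R\in JR'$, so $R=\tp(g_R)\le R'$.
\item \emph{Image}: The subalgebras $JR$ are exactly the admissibly generated ones.
\item \emph{Unions}: The join of the $JR_i$ is generated by the $g_{R_i}$, so it is $J(\bigcup_iR_i)$.
\item \emph{Maps}: The graph of a homomorphism $h:JX\to JY$ is generated by $(g_X,hg_X)$, so it equals $JR$ for a unique $R$. Since $J$ reflects order, $R$ is a map.
\end{itemize}
The first three conclusions pass from predicates on $X\otimes Y$ to morphisms $X\to Y$ by (F2).

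Let $\Q$ be the class of algebras satisfying every implication that holds in all the $JY$.

\begin{lemma}[Presentation]
In $\Q$, the algebra $JX$ is presented by one generator $z$ of sort $(X,\top)$ and the equation $p(z)=q(z)$, with $p,q$ as in (N4).
\end{lemma}
\begin{proof}
The element $g_X$ generates $JX$ and satisfies the equation. Suppose that $z\in JY$ satisfies it, and put $\rho=\tp(g_X,z)$. By (N4), $\rho$ is single-valued. It is total because $\exists y.\rho=\tp(g_X)=\top$. So $J\rho:JX\to JY$ is a homomorphism, and it takes $g_X$ to $z$.

Consequently, whenever two terms satisfy $\tau(g_X)=\tau'(g_X)$ in $JX$, the implication
\[ p(z)=q(z)\ \Longrightarrow\ \tau(z)=\tau'(z) \]
holds in all the $JY$, and hence in $\Q$. So for any solution $z$ in any $A\in\Q$, the assignment $\tau(g_X)\mapsto\tau(z)$ is a well-defined homomorphism $JX\to A$. It is the only one taking $g_X$ to $z$.
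\end{proof}

\begin{proof}[Proof of the main theorem, part (b)]
It remains only to show that $J$ preserves an admissible sum $(\iota_i:X_i\to S)$. Since $J$ preserves unions, the $J\iota_i$ cover $JS$. Thus the elements $w_i=J\iota_i(g_{X_i})$ generate $JS$. Let $E$ be the system of equations $p_i(z_i)=q_i(z_i)$ presenting the $JX_i$. Its solutions in any $A\in\Q$ correspond to families of homomorphisms $JX_i\to A$.

When $A=JY$, such a family comes from maps $X_i\to Y$, which factor through $S$. So every solution of $E$ in $JY$ is the image of $(w_i)$ under a homomorphism. It follows that, if $\tau((w_i))=\tau'((w_i))$ in $JS$, then the implication $E\Longrightarrow\tau=\tau'$ holds in all the $JY$. It has fewer than $\kappa$ variables and premises, so it holds in $\Q$.

Given a solution $(z_i)$ in any $A\in\Q$, the assignment $\tau((w_i))\mapsto\tau((z_i))$ is therefore a well-defined homomorphism $JS\to A$. It is the unique one extending the given family. Hence $JS$ is the coproduct of the $JX_i$ in $\Q$.
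\end{proof}

\section{Relational formulas and canonical structures}\label{app:np}

All formulas in this appendix are relational. Write $\vdash_0$ for derivability among such formulas by function-free regular logic, introduction, and elimination.

\begin{lemma}
A relational sequent is derivable in hull logic if and only if it is derivable by $\vdash_0$.
\end{lemma}
\begin{proof}
Only the forward direction needs proof. Lists of basic types and formulas modulo $\vdash_0$ form a bicategory of relations \cite[Appendix A]{Pat17}, in which hulls are unions. Part (b) of the main theorem gives an interpretation in some $\Rel(\Q)$ under which each relational formula $\varphi$ denotes $J[\varphi]$. A sequent derivable in hull logic holds there by soundness, and $J$ reflects order.
\end{proof}

A \emph{structure} will mean a set-based structure for the relation symbols and all the hulls, each hull being read as just another relation symbol. A structure is \emph{closed} if it satisfies the introduction axioms. The \emph{closure} of a structure is obtained by adding to each hull, in order of length, the tuples that satisfy one of its branches. A homomorphism from a structure to a closed structure is also a homomorphism from its closure.

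\begin{definition}
The \emph{canonical structure} $M(\varphi)$ of a formula in context, with its \emph{distinguished tuple}, is defined by recursion. For $H=\bigvee_i\tv x.\varphi_i$, write $\Pi_H=\prod_iM(\varphi_i)$, with the product of the distinguished tuples. Put $\varphi$ in prenex form, without entering its hulls, and proceed as follows.
\begin{itemize}
\item Take one element for each variable, and record the atoms whose symbol is an ordinary relation symbol.
\item For each atom $H(\tv y)$, add a disjoint copy of $\Pi_H$ and identify its distinguished tuple with $\tv y$.
\item Identify variables according to the equality atoms, and take the closure.
\end{itemize}
The distinguished tuple consists of the variables of the context.
\end{definition}

We write $M(\varphi)\models\psi$ and $\Pi_H\models\psi$ for truth at the distinguished tuple.

\begin{lemma}
$\varphi\vdash_0\psi$ if and only if $M(\varphi)\models\psi$.
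\end{lemma}
\begin{proof}
We prove ``if'' by induction on $\varphi$. Let $H=\bigvee_i\tv x.\varphi_i$ occur in $\varphi$. If $\Pi_H\models\chi$, then every $M(\varphi_i)\models\chi$. So $H(\tv x)\vdash_0\chi$, by the inductive hypothesis and elimination.

Now suppose that $M(\varphi)\models\psi$. This depends on finitely many elements and atomic facts. Those facts added by closure follow, through introduction axioms, from finitely many facts present before closure. Hence $\psi$ is derivable from the atoms of $\varphi$ together with, for each atom $H(\tv y)$, finitely many facts about finitely many elements of its copy of $\Pi_H$, and the equations attaching that copy to $\tv y$. Existentially quantifying these elements gives a formula $\chi(\tv y)$ with $\Pi_H\models\chi$. We have just seen that it follows from $H(\tv y)$.

For ``only if,'' call a closed structure $N$ \emph{good at $H$} if every tuple in $H$ is the image of the distinguished tuple under a homomorphism $\Pi_H\to N$. Call it \emph{good} if it is good at every hull. We make four observations.
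\begin{enumerate}
\item If $N$ is good at the hulls occurring in $\varphi$, and $\tv c$ satisfies $\varphi$ in $N$, then some homomorphism $M(\varphi)\to N$ takes the distinguished tuple to $\tv c$. Indeed, map the variables to witnesses, and map the copies of $\Pi_H$ using goodness.
\item A finite product of good structures is good, because regular formulas are evaluated componentwise and homomorphisms into the factors can be paired.
\item $M(\varphi)\models\varphi$. By induction and closedness, the distinguished tuple of each $M(\varphi_i)$ lies in $H$, and hence so does that of $\Pi_H$.
\item $M(\varphi)$ is good. By induction on $\varphi$ and observation 2, each attached $\Pi_H$ is good. We prove goodness at a hull $K$ by a second induction, on the length of $K$. A tuple in $K$ may come from a tuple in $K$ in some $\Pi_H$; then we use goodness of $\Pi_H$. Otherwise it satisfies a branch $\chi$ of $K$. Observation 1 then gives $M(\chi)\to M(\varphi)$, which we precompose with the projection from $\Pi_K$.
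\end{enumerate}
The sequents true in all good structures include the introduction axioms and are closed under regular logic. They are also closed under elimination. For if each $\varphi_i\vdash\chi$ is among them, then $M(\varphi_i)\models\chi$ by observations 3 and 4. So $\Pi_H\models\chi$, and every tuple in $H$ in a good structure satisfies $\chi$. Thus a derivable sequent $\varphi\vdash_0\psi$ holds in $M(\varphi)$, and observation 3 gives $M(\varphi)\models\psi$.
\end{proof}

\begin{proof}[Proof of the complexity theorem]
For formulas without hulls, the two lemmas reduce the problem to conjunctive query containment, which is NP-hard \cite{CM77}. For the upper bound, we verify $M(\varphi)\models\psi$ without building $M(\varphi)$.

An element of $M(\varphi)$ is described by its type together with either a variable, or a hull atom and a description of an element in the structure of each branch. Descriptions have polynomial length. Their equality is decidable in polynomial time. First, working outward from the innermost branches, compute which variables are identified. The identifications are generated by equality atoms and by coincidences within the distinguished tuples of the $\Pi_H$. Then normalize a description recursively, replacing any entry of such a distinguished tuple by the representative of its variable.

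To verify a formula at a tuple of $M(\varphi')$, where $\varphi'$ is $\varphi$ or a branch within it, guess witnesses, check the equalities, and verify each other atom. An atom holds for one of three reasons, and we guess which.
\begin{itemize}
\item It is one of the recorded atoms of $\varphi'$. Check this directly.
\item It comes from a tuple in a copy of some $\Pi_H$. Guess that tuple, check its image, and verify the same atom in every factor of $\Pi_H$.
\item Its symbol is a hull, and the tuple satisfies a branch. Guess the branch and verify it in $M(\varphi')$.
\end{itemize}
Label each verification of an atom by the occurrence of that atom in $\psi$ and the occurrence of $\varphi'$ in $\varphi$. A recursive call descends in one of the two syntax trees, and sibling calls enter disjoint subtrees. So no label is repeated, and there are at most $|\varphi|\,|\psi|$ calls. Each takes nondeterministic polynomial time.
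\end{proof}

\end{document}
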